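# Minimax Optimality of Quantized Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features (RFF) turn the Gaussian kernel into an inner product, and quantization lets each feature be stored in $b$ bits. Li and Li (2021) designed the Lloyd-Max (LM) quantizer for the cosine feature and compared it with stochastic quantization (StocQ). This leaves open whether a different feature, perhaps one fitted to the data, would quantize better than the cosine.

We prove that in the worst case none does, for any $b$. We allow all feature matrices whose columns use symmetric $b$-bit codebooks, of any width and chosen with full knowledge of the data. In this class, LM-RFF attains the exact minimax distortion and trace-norm error, and StocQ with optimized borders attains the exact minimax spectral-norm error. For one bit the three constants are $1-8/\pi^2$, $\pi^2/8-1$ and $1$. The main step is a sharp, dimension-free theorem on Laplace eigenfunctions: under nonnegative Ricci curvature, none is easier to quantize than the cosine.

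## 1 Introduction

Kernel linearization replaces a kernel matrix by the Gram matrix $ZZ^T$ of a feature matrix $Z$. At full precision, adding columns drives the error to zero. With $b$-bit entries, the known constructions retain an error however many columns are used. We determine exactly how much of this error is unavoidable.

### 1.1 Gaussian Kernel and Random Fourier Features (RFF)

Let $u_1,\dots,u_n$ lie on the unit sphere $S^{d-1}$. For $\gamma>0$, put
$$K(u,v)=e^{-\gamma^2(1-u^Tv)},\qquad \mathbf K=\big(K(u_i,u_j)\big)_{i,j\le n}.$$
The RFF of Rahimi and Recht (2007) is $\sqrt2\cos(\gamma w^Tu+\tau)$, with $w\sim N(0,I_d)$ and $\tau$ uniform on $[0,2\pi]$. Its covariance is $K$. For every $\gamma$, its marginal law is that of
$$F_0=\sqrt2\cos\tau .$$

### 1.2 Quantized Random Fourier Features

Raginsky and Lazebnik (2009) built binary codes from RFF. Boufounos, Rane and Mansour (2017) described the distorted kernel produced by a periodic quantizer. Zhang et al. (2019) used stochastic rounding and proved a spectral guarantee with an error floor of $2/(2^b-1)^2$. Li and Li (2021) introduced LM-RFF, analyzed StocQ with general borders, and compared the two by scale-invariant matrix errors.

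Other work reduces the error by changing the estimator. Schellekens and Jacques (2020) leave one argument unquantized. Zhang et al. (2021) use noise shaping followed by a decoder that mixes coordinates.

These works analyze particular constructions. To our knowledge, the exact limit over all $b$-bit features was unknown even for $b=1$. The closest analogue is the little Grothendieck inequality, with sharp constant $\pi/2$, for one-bit rounding of arbitrary correlation matrices (see Alon and Naor, 2006). Its extremal example tests against linear functions on a sphere. We borrow that idea, but the Gaussian kernel requires spherical harmonics of unbounded degree, whose distributions are not explicit.

### 1.3 Summary of Contributions

We show that the Gaussian kernel concentrates near one eigenvalue of the spherical Laplacian. We then compare the distribution of any approximate eigenfunction with that of $F_0$ (Theorem 2.3). The comparison shows that $F_0$ is extremal for both kinds of rounding (Theorem 3.1). This yields the following minimax errors (Theorems 4.1 and 4.2), where $\delta_b$ and $\sigma_b$ are the optimal mean squared errors of LM and StocQ on $F_0$.

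| Error | Minimax value | $b=1$ | Attained by |
|---|---|---|---|
| Distortion | $\delta_b$ | $1-8/\pi^2$ | LM-RFF |
| Trace norm, per point | $\delta_b/(1-\delta_b)$ | $\pi^2/8-1$ | rescaled LM-RFF |
| Spectral norm | $\sigma_b$ | $1$ | StocQ |

All proofs are in the appendices.

## 2 The Probability Distributions of Eigenfunctions

Let $M$ be a closed connected Riemannian manifold with nonnegative Ricci curvature. Expectations and the $L^2$ norm $\|\cdot\|$ refer to normalized volume. Surface integrals are also divided by the volume of $M$.

**Definition 2.1.** Let $0\le\varepsilon\le1/2$. An *$\varepsilon$-eigenfunction* is a nonzero linear combination of eigenfunctions of $-\Delta$ with eigenvalues in $[(1-\varepsilon)\Lambda,(1+\varepsilon)\Lambda]$, for some $\Lambda>0$.

### 2.1 Spectral Concentration

Let $T$ be the integral operator with kernel $K$ on $L^2(S^{d-1})$. It is positive semidefinite with trace $1$.

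**Lemma 2.1.** Let $\varepsilon>0$, and let $\Pi$ be the orthogonal projection onto the span of the $\varepsilon$-eigenfunctions with $\Lambda=(d-1)\gamma^2$. Then
$$1-\operatorname{tr}(\Pi T)\le\kappa:=\frac1{\varepsilon^2}\Big(\frac2{d-1}+\frac1{\gamma^2}\Big).$$

So when $d$ and $\gamma$ are large, the coordinates of any feature map for $K$ are, in aggregate, close to $\varepsilon$-eigenfunctions.

### 2.2 Marginal Distributions

Let $F$ be an $\varepsilon$-eigenfunction. Rescale $F$ and the metric so that $\|F\|=\Lambda=1$, and put
$$S=|F|,\qquad g=|\nabla F|,\qquad f=\Delta F+F.$$
The law of $S$ has a density $p$ on $(0,\infty)$; see Appendix B.3. Define
$$\mu(t)=\mathbb E[S;S>t],\qquad s(t)=\int_0^t\mu=\mathbb E[S\min(S,t)],\qquad q(s(t))=\frac{p(t)}{\mu(t)^3}.$$
The map $s$ increases from $[0,\max S)$ onto $[0,1)$. It is the distribution function of the folded zero-bias law (Goldstein and Reinert, 1997). For exact eigenfunctions, this is the energy-weighted value distribution studied by Klartag (2019). We call $q$ the *profile* of $F$.

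For $F_0$, write $t=\sqrt2\cos\vartheta$. Direct calculation gives
$$1-s=\frac2\pi(\vartheta-\sin\vartheta\cos\vartheta),\qquad q_0(s)=\mathcal I^{-2},\qquad \mathcal I=\frac4\pi\sin^2\vartheta. \tag{1}$$

The following level-set inequality is the technical core of the paper.

**Lemma 2.2.** Let $t>0$ be a regular value of $S$, let $0<\vartheta<\pi/2$, and put $g_0=t\tan\vartheta$. Then
$$\int_{S=t}\big[g^2-(g_0-g)_+^2\big]\le 2\cot\vartheta\;\mathbb E[g^2;S>t]+\frac4\pi(1-\vartheta\cot\vartheta)\,\mathbb Eg^2+C_\vartheta\,\mathcal E(t),$$
where
$$\mathcal E(t)=\varepsilon+\mathbb E\Big[\frac{t^2|f|}{\sqrt{S^2-t^2}};\,S>t\Big].$$
The constant $C_\vartheta$ depends only on $\vartheta$ and is locally bounded.

**Theorem 2.3.** Every exact eigenfunction ($\varepsilon=0$) satisfies $q\ge q_0$ almost everywhere. Moreover, for each $s_*<1$,
$$\int_0^{s_*}(q_0-q)_+\,ds\to0\qquad\text{as }\varepsilon\to0,$$
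uniformly over all $M$, of any dimension, and all $\varepsilon$-eigenfunctions on $M$.

The proof uses the quantity $F^2+g^2$ from the gradient estimates of Li and Yau (1980) and Modica (1985), together with the level-set identity of Sogge and Zelditch (2011). Pointwise gradient estimates involve $\max S$, which has no dimension-free bound. We replace them by a vector field whose divergence is controlled in $L^2$ terms.

## 3 Quantization Schemes

Put $k=2^{b-1}$. A *symmetric $b$-bit codebook* is a set $\{\pm c_1,\dots,\pm c_k\}$ with $0\le c_1\le\dots\le c_k$. All quantizers tabulated by Li and Li (2021) have this form.

### 3.1 Stochastic Quantization (StocQ)

Suppose $c_k=\sqrt2$. StocQ rounds $x$ at random to one of its neighboring levels $c\le x\le c'$, preserving the mean. The rounding variance is $(x-c)(c'-x)$. Let $\sigma_b$ be the least expected rounding variance of $F_0$ over such codebooks. Thus $\sigma_1=1$.

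### 3.2 Lloyd-Max (LM) Quantization

Let
$$\delta_b=\min_{c_1,\dots,c_k}\mathbb E\min_i(|F_0|-c_i)^2.$$
By LM-RFF we mean RFF followed by rounding $Q$ to the nearest level of a minimizing codebook. We have $\delta_1=1-8/\pi^2$. Optimality under rescaling of $Q$ gives
$$\mathbb E[F_0Q(F_0)]=\mathbb E[Q(F_0)^2]=1-\delta_b. \tag{2}$$
The density of $F_0$ is at least $1/(\pi\sqrt2)$ on its support. This and the uniform grid give
$$\frac4{3\pi}4^{-b}\le\delta_b\le\sigma_b\le\frac2{(2^b-1)^2}.$$

### 3.3 Quantized Eigenfunctions

Appendix A shows that the error of either scheme on a cell is an increasing functional of the profile. Theorem 2.3 then gives the following.

**Theorem 3.1.** For every $b\ge1$ and $\eta>0$ there is $\varepsilon>0$ with the following property. Let $F$ be an $\varepsilon$-eigenfunction on any $M$ as above. Let $h$ be a measurable function with values in a symmetric $b$-bit codebook.

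1. We have $\|F-h\|^2\ge(\delta_b-\eta)\|F\|^2$.
2. If $\|\mathbb E[h\mid\mathcal G]-F\|\le\varepsilon\|F\|$ for some finite partition $\mathcal G$ of $M$, then $\|h\|^2\ge(1+\sigma_b-\eta)\|F\|^2$.

For $b=1$, part 1 implies that every nonconstant eigenfunction satisfies
$$\mathbb E|F|\le\frac{2\sqrt2}{\pi}\|F\|,$$
with equality for the cosine on a circle.

## 4 Theoretical Analysis

**Definition 4.1.** Let $\mathcal Z_b$ be the set of matrices with $n$ rows and any finite number of columns, in which each column takes values in its own symmetric $b$-bit codebook. Define
$$\begin{aligned}
\mathrm{Err}_D(\mathbf K)&=\inf\{n^{-1}\|\Phi-Z\|_F^2:\ \Phi\Phi^T=\mathbf K,\ Z\in\mathcal Z_b\},\\
\mathrm{Err}_{\rm tr}(\mathbf K)&=\inf\{n^{-1}\|ZZ^T-\mathbf K\|_{\rm tr}:\ Z\in\mathcal Z_b\},\\
\mathrm{Err}_2(\mathbf K)&=\inf\{\|ZZ^T-\mathbf K\|_2:\ Z\in\mathcal Z_b\}.
\end{aligned}$$

The class contains learned binary codes and quantized Nyström or kernel PCA features after any rotation. It is closed under scaling, so the errors are scale-invariant in the sense of Li and Li (2021).

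Suprema below range over $n$, $d$, $\gamma$ and the data. A sequence of datasets is *equidistributed* if its empirical measures converge weakly to the uniform measure on $S^{d-1}$. Independent uniform samples have this property almost surely.

### 4.1 LM Estimators

**Theorem 4.1 (LM).** For every $b\ge1$,
$$\sup\mathrm{Err}_D(\mathbf K)=\delta_b,\qquad \sup\mathrm{Err}_{\rm tr}(\mathbf K)=\frac{\delta_b}{1-\delta_b}.$$
On every dataset, LM-RFF attains these values as the number of features grows. For the trace norm, the features are divided by $1-\delta_b$.

Conversely, fix $\eta>0$. For all sufficiently large $d$ and $\gamma$, and every equidistributed sequence, both errors are within $\eta$ of their suprema for all large $n$.

### 4.2 StocQ Estimator

**Theorem 4.2 (StocQ).** For every $b\ge1$,
$$\sup\mathrm{Err}_2(\mathbf K)=\sigma_b.$$
On every dataset, RFF with the optimal StocQ codebook attains this value as the number of features grows.

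Conversely, fix $\eta>0$. For all sufficiently large $d$ and $\gamma$, and every equidistributed sequence, any $Z_n\in\mathcal Z_b$ with $\|Z_nZ_n^T-\mathbf K\|_2=o(n)$ satisfy
$$\liminf_n\ n^{-1}\operatorname{tr}(Z_nZ_n^T)\ge1+\sigma_b-\eta.$$

The two schemes are therefore optimal for different purposes. LM-RFF accepts a bias and has the least total error. Any scheme that removes the bias must add at least the noise energy of StocQ.

### 4.3 Binary Codes and Spectral Approximation

**Corollary 4.3.** Let $0<c\le1$. The following holds if and only if $c\le1/2$: for every Gaussian kernel matrix and every $\xi>0$, there are $m$ and $z_1,\dots,z_n\in\{\pm1\}^m$ with
$$\big|z_i^Tz_j/m-c\,\mathbf K_{ij}\big|\le\xi\qquad\text{for all } i\ne j.$$

**Corollary 4.4.** Let $\lambda,\Delta_2>0$ and $0<\Delta_1<1$. Suppose every Gaussian kernel matrix admits $Z\in\mathcal Z_b$ with
$$(1-\Delta_1)(\mathbf K+\lambda I)\preceq ZZ^T+\lambda I\preceq(1+\Delta_2)(\mathbf K+\lambda I).$$
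Then $\lambda\Delta_2\ge(1-\Delta_1)\,\delta_b/(1-\delta_b)$.

Thus a condition of the form $\lambda\Delta_2\gtrsim4^{-b}$, assumed by Zhang et al. (2019, Theorem 2), is necessary for the whole class.

**Remark 4.1 (Scope).** A column with $2^b$ arbitrary values fits in a symmetric $(b+1)$-bit codebook. Asymmetric codebooks can therefore gain at most one bit, but we do not determine their exact constants. The theorems do not cover row-dependent scales or decoders that mix coordinates. They are worst-case statements, and other features can do better when $n$, $d$ or $\gamma$ is small.

## 5 Conclusion

The error floors of LM-RFF and optimized StocQ are the exact worst-case cost of representing the Gaussian kernel by inner products of symmetric $b$-bit features. Adapting to the data or adding features cannot lower them. Both facts follow from the single comparison $q\ge q_0$. The exact constants at a fixed $\gamma$, and those for asymmetric codebooks, remain open.

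## Appendix A. Quantization Cells: Derivation and Properties

Use the notation of Section 2.2, with primes denoting derivatives in $s$. For $0\le t_1<t_2<\max S$, put
$$H=\{t_1<S\le t_2\},\qquad J=[s_1,s_2]=[s(t_1),s(t_2)].$$
Since $M$ is connected and $\mathbb EF=0$, we have $\mathbb P(H)>0$. Also $q\in L^1(J)$, because $q\,ds=p\,dt/\mu^2$. Let $y_0,y_1$ solve $y''=qy$ on $J$, with $(y,y')(s_1)$ equal to $(1,0)$ and $(0,1)$ respectively.

**Lemma A.1.** We have
$$\begin{aligned}
&\text{(a)}\quad \min_c\mathbb E[(S-c)^2;H]=\min_{y\in H^1(J)}\int_J\big[(y'-1)^2+qy^2\big]\,ds,\\
&\text{(b)}\quad \mathbb E[(S-t_1)(t_2-S);H]=y_1(s_2)-|J|,\\
&\text{(c)}\quad \mathbb E[t_2^2-S^2;H]=y_0(s_2)y_1(s_2)-|J|\qquad\text{if }t_1=0.
\end{aligned}$$
Fix $J\subset[0,1)$ and take any sequence of $\varepsilon$-eigenfunctions with $\varepsilon\to0$. Then the lower limit of each quantity is at least its value for $F_0$ on the same interval $J$.

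Formula (a) is a one-dimensional variational form of the variance representation of Helffer and Sjöstrand (1994).

*Proof.* For constants $w,c$, put
$$W(t)=w-c\,\mathbb P(t_1<S\le t),\qquad y=tW-c\mu.$$
Since $d\mu/dt=-tp$, we have $dy/dt=W$. Hence $y'=W/\mu$ and $y''=qy$. We also use
$$|J|=\mathbb E[S^2;H]+[t\mu]_{t_1}^{t_2},\qquad \mu(t_1)-\mu(t_2)=\mathbb E[S;H].$$

For (a), take $w=\mu(t_1)$ and $c=\mathbb E[S\mid H]$. Then $y'=1$ at both endpoints, so $y$ minimizes the convex functional. Integration by parts gives the minimum as
$$|J|-[y]_{s_1}^{s_2}=|J|-[(t-c)\mu]_{t_1}^{t_2}=\mathbb E[S^2;H]-c\,\mathbb E[S;H].$$

For (b), take $w=\mu(t_1)$ and $c=t_1$. Then $y=y_1$, and
$$y_1(s_2)-|J|=(t_1+t_2)\mathbb E[S;H]-t_1t_2\mathbb P(H)-\mathbb E[S^2;H].$$

For (c), we have $y_1=t\mu(0)$, while $w=0$ and $c=-1/\mu(0)$ give $y_0$. Their product at $s_2$ is $t_2^2\mathbb P(H)+t_2\mu(t_2)$.

Finally, Theorem 2.3 gives $\min(q,q_0)\to q_0$ in $L^1(J)$. By their Volterra series, $y_0(s_2)$ and $y_1(s_2)$ are positive, increasing in $q\geq 0$, and continuous in $L^1(J)$. This handles (b) and (c).

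For (a), let $\mathcal Q_q(y)$ denote the integral. Since $q_0\ge\pi^2/16$, we have $\|y\|_\infty^2\le C_J(1+\mathcal Q_{q_0}(y))$. Therefore $\mathcal Q_q(y)\ge(1-o(1))\mathcal Q_{q_0}(y)-o(1)$, uniformly in $y$. ∎

## Appendix B. Proofs

### B.1 Lemma 2.1

The operator $T$ commutes with $\Delta$. Its traces on the eigenspaces define a probability distribution on the spectrum of $-\Delta$. The $j$-th moment of this distribution is $(-\Delta_u)^jK(u,v)$ at $u=v$.

On functions of $z=u^Tv$, the Laplacian is $(1-z^2)\partial_z^2-(d-1)z\partial_z$. The first two moments are therefore
$$\Lambda=(d-1)\gamma^2\qquad\text{and}\qquad(d-1)\big[(d+1)\gamma^4+(d-1)\gamma^2\big].$$
The variance is $\Lambda^2\big(2/(d-1)+\gamma^{-2}\big)$, and Chebyshev's inequality finishes the proof. ∎

### B.2 Lemma 2.2

Put $X=\nabla(-\Delta)^{-1}F$, so that $\operatorname{div}X=-F$. Expanding in eigenfunctions gives
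$$\|f\|,\ \ \|\nabla f\|,\ \ \|X-\nabla F\|,\ \ |\mathbb Eg^2-1|\ \le\ 2\varepsilon. \tag{3}$$
Until the last step, replace $F$ by $F/t$, so that the level is $1$. We work on $\{F>0,\ g>0\}$, and use the same formulas for $-F$ where $F<0$.

**Step 1: a divergence inequality.** Write
$$x=F,\quad P=x^2+g^2,\quad R=\sqrt P,\quad \nu=\frac{\nabla F}{g},\quad W=\frac{\nabla P}{2g}=\nabla g+x\nu,\quad \xi=\nu\cdot W.$$
We treat $(x,P)$ as independent variables, so $g_x=-x/g$ and $g_P=1/(2g)$.

Bochner's formula and $|\nabla g|\le|\nabla^2F|$ give $\Delta g\ge-g+\nu\cdot\nabla f$. Also $\operatorname{div}\nu=(f-\xi)/g$. Hence
$$\operatorname{div}W\ge\nu\cdot\nabla f+x(f-\xi)/g.$$
Consider $Y=G\nu+BW$, where $G$ and $B$ are functions of $(x,P)$ and $B\ge0$. Put $a=(G+xB)/g$, so that $Y=a\nabla F+B\nabla g$. Then
$$\operatorname{div}Y\ge gG_x+\Big[(gB)_x+2gG_P-\frac Gg\Big]\xi+2gB_P|W|^2+af+B\,\nu\cdot\nabla f.$$
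Call $(G,B)$ *balanced* if the bracket vanishes. This is a linear condition. For a balanced pair with $B\ge0$ and $B_P\ge0$,
$$\operatorname{div}Y\ge gG_x-|a||f|-B|\nabla f|. \tag{4}$$

**Step 2: the vector field.** Put
$$\alpha=\arctan(g/x),\quad r=\sqrt{(P-1)_+},\quad \beta(r)=r-\arctan r,\quad \beta_0=\beta(g_0),\quad c=\frac2\pi\beta_0,$$
$$N(x)=\int_x^R(P-y^2)\,dy=\tfrac13(R-x)^2(2R+x).$$
For $P>1$, define $\ell(P)\ge0$ by
$$-2\ell'(P)N(1)=r\,(\beta_0-\beta(r))_+,\qquad \ell=0\ \text{ for } r\ge g_0.$$
Using $\alpha_x=-1/g$, $\alpha_P=x/(2Pg)$ and $N_x=-g^2$, one checks that the following pairs are balanced.

| Field | $G$ | $B$ | $gG_x$ |
|---|---|---|---|
| $Y_1$ | $P\alpha-xg$ | $g-x\alpha$ | $-2g^2$ |
| $Y_2$ | $P$ | $-x$ | $0$ |
| $Y_3$ | $0$ | $(r/g)(\beta(r)-\beta_0)_+$ | $0$ |
| $Y_4$ | $-g\ell$ | $-2\ell'N(x)/g$ | $x\ell$ |

Define
$$Y=cY_1-\beta_0Y_2+Y_3\quad(x<1),\qquad Y=(1+c)Y_1+Y_4\quad(x>1).$$
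At $x=0$ the first formula reduces to $(cg+B_3)\nabla g$, so it glues continuously across $\{F=0,\ g>0\}$. Thus $Y$ is locally Lipschitz on $\{g>0\}$, on each side of $\Sigma=\{S=1\}$ and up to $\Sigma$.

**Step 3: the sign conditions.** We have $B_1\ge0$ and $(B_1)_P=g/(2P)$.

For $x<1$, the function $cB_1-\beta_0B_2=cB_1+\beta_0x$ is nonnegative and nondecreasing in $P$. So is $B_3$, because $r^2/g^2=(P-1)/(P-x^2)$ increases with $P>1$.

For $x>1$, write
$$B_4=(\beta_0-\beta(r))_+\,\Theta,\qquad \Theta=\frac{N(x)/g}{N(1)/r}.$$
The ratio $N(x)/g^2=(R-x)(2R+x)/(3(R+x))$ decreases in $x$. Hence $0\le\Theta\le g/r\le1$. Moreover,
$$\partial_x\partial_R\log\frac{N(x)}g=\frac3{2(R-x)^2}-\frac2{(2R+x)^2}+\frac1{2(R+x)^2}>0,$$
so $\Theta_P\ge0$. Since $\partial_P\beta(r)=r/(2P)$, we get
$$(B_1+B_4)_P\ge\frac{g-r\Theta}{2P}\ge0.$$

Thus (4) applies on both sides. Almost everywhere on $\{g>0\}$,
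$$\operatorname{div}Y\ge-2cg^2-2g^2\mathbf 1_{S>1}-|a||f|-B|\nabla f|. \tag{5}$$
The corner of the coefficients at $r=g_0$ is harmless, because $\nabla P=0$ almost everywhere on a level set of $P$.

**Step 4: the jump across $\Sigma$.** On $\Sigma$ we have $g=r$, and both one-sided values of $B$ equal $c\beta(r)+\max(\beta(r),\beta_0)$. The jump of $Y\cdot\nu=G+B\xi$, from $x<1$ to $x>1$, is therefore the jump of $G$:
$$\Xi(r)=r^3+P(\beta_0-\beta(r))-r\ell.$$
We claim that
$$\Xi(r)\ge g_0\big[r^2-(g_0-r)_+^2\big]. \tag{6}$$

For $r\ge g_0$, convexity gives $\beta(r)-\beta_0\le(r-g_0)r^2/P$, which is (6).

For $r<g_0$, put
$$D=\beta_0-\beta(r)=\int_r^{g_0}\frac{y^2\,dy}{1+y^2}\le\frac{g_0^3-r^3}{3P}.$$
We have $d\ell/dr=-r^2D/N(1)$ and $N(1)=r^4(2R+1)/(3(R+1)^2)$. Hence
$$\frac d{dr}\frac{\Xi(r)}r=r+\frac D{r^2}\Big[R^2+1+\frac{3R^2}{2R+1}\Big]\le r+\frac{3PD}{r^2}\le\frac{g_0^3}{r^2}.$$
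Since $\Xi(g_0)=g_0^3$, integration gives $\Xi(r)/r\ge2g_0^2-g_0^3/r$. This is (6).

**Step 5: integration.** We first bound the coefficients. We have $a_1=g\alpha$ and $a_2=g$. For $x<1$ we have $B_3\le g$, so $0\le a_3\le x$. The field $Y_4$ is supported on $r\le g_0$. There (6) gives $\ell\le C/r$, and Step 3 gives $B_4\le\beta_0g/r\le\beta_0$. Consequently
$$0\le B\le CR,\qquad |a|\le C\big(R+r^{-1}\mathbf 1_{S>1}\big), \tag{7}$$
with $C$ locally bounded in $\vartheta$. Since $1$ is a regular value, $r^2=S^2-1+g^2$ has a positive minimum on $\{S\ge1\}$. So $a$ is bounded.

Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For small $\theta>0$, the divergence theorem gives
$$\int_\Sigma\Xi(g)=-\mathbb E\operatorname{div}\big(\zeta(g/\theta)Y\big).$$
Because $B\ge0$, the cutoff term satisfies
$$\theta^{-1}\zeta'(g/\theta)\,Y\cdot\nabla g\ge-2\|\zeta'\|_\infty|a|\,|\nabla^2F|\,\mathbf 1_{\theta<g<2\theta}.$$
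The expectation of the right side tends to $0$ with $\theta$. By (5),
$$\int_\Sigma\Xi(g)\le2\,\mathbb E[g^2;S>1]+2c\,\mathbb Eg^2+\mathbb E\big[|a||f|+B|\nabla f|;\,g>0\big].$$

Now apply (6) and (7), use $r\ge\sqrt{S^2-1}$, and divide by $g_0=\tan\vartheta$. Note that $2c/g_0=\frac4\pi(1-\vartheta\cot\vartheta)$. Multiplying by $t^2$ undoes the scaling. Finally, (3) gives $\mathbb E[R(|f|+|\nabla f|)]\le C\varepsilon$. ∎

### B.3 Theorem 2.3

Almost everywhere on $\{g=0\}$, all derivatives of $F$ of positive order vanish. Since $F$ is a linear combination of $\Delta F,\Delta^2F,\dots$, it vanishes there too. The coarea formula then shows that $S$ has the density $p(t)=\int_{S=t}1/g$ on $(0,\infty)$.

At regular values put $\tilde\mu(t)=\int_{S=t}g$. From $\operatorname{div}X=-F$ we get
$$\mu(t)=\int_{S=t}\frac{X\cdot\nabla F}g,\qquad 1-s(t)=\mathbb E[X\cdot\nabla F;S>t].$$
By (3) and the coarea formula,
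$$\int_0^1|\tilde\mu/\mu-1|\,ds\le C\varepsilon,\qquad \mathbb E[g^2;S>t]=1-s+O(\varepsilon). \tag{8}$$

Put $\omega=t\mu$, viewed as a function of $s$. Then
$$0\le\omega\le s,\qquad \omega'=1-\omega^2q. \tag{9}$$
For $F_0$ this function is $\omega_0=\mathcal I\cot\vartheta$. Since $ds=\mu\,dt\le dt/t$,
$$\int_0^1\mathcal E\,ds\le\varepsilon+\mathbb E\Big[|f|\int_0^S\frac{t\,dt}{\sqrt{S^2-t^2}}\Big]\le2\varepsilon. \tag{10}$$

Fix $0<\eta<1/2$. For almost every $s\in[\eta,1-\eta]$, the level $t$ is regular by Sard's theorem. Apply Lemma 2.2 with the angle $\vartheta$ that (1) assigns to $s$. By (3) and (8), the right side is at most $\mathcal I+C_\eta\mathcal E$.

For every $y\ge g_0$ and $g>0$,
$$g^2-(g_0-g)_+^2\ge2yg-y^2\ge\tfrac32yg-\frac{y^3}{2g}.$$
Put $\rho=\max(1,\omega/\omega_0)$ and $y=\rho\mathcal I/\mu$. Then $y\ge t\tan\vartheta=g_0$, so
$$\tfrac32\rho\,\mathcal I\,\tilde\mu/\mu-\tfrac12\rho^3\mathcal I^3q\le\mathcal I+C_\eta\mathcal E.$$
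Divide by $\rho\mathcal I/2$ and use $\rho\ge1$. With (8) and (10), this gives
$$\rho^2q\ge q_0(1-e),\qquad\text{where } e\ge0\ \text{ and }\int_\eta^{1-\eta}e\,ds\le C_\eta\varepsilon. \tag{11}$$

It remains to show that $\rho$ is close to $1$. Wherever $\omega>\omega_0$, (9) and (11) give
$$(\omega-\omega_0)'=\omega_0^2(q_0-\rho^2q)\le e\cot^2\vartheta.$$
Since $\omega(\eta)\le\eta$, it follows that $(\omega-\omega_0)_+\le\eta+C_\eta\varepsilon$ on $[\eta,1-\eta]$. As $\eta$ is arbitrary, $\rho\to1$ locally uniformly on $(0,1)$ when $\varepsilon\to0$.

By (11), $(q_0-q)_+\le q_0(1-\rho^{-2}+e)$, which tends to $0$ in $L^1_{\rm loc}(0,1)$. The convergence extends to $[0,s_*]$ because $q_0$ is bounded near $0$. No constant depends on $M$ or $F$. For $\varepsilon=0$ we obtain $\rho=1$ and $q\ge q_0$. ∎

### B.4 Theorem 3.1

For each part, suppose there are counterexamples with $\|F\|=1$ and $\varepsilon\to0$. We suppress the sequence index.

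**Part 1.** We have $|F-h|\ge\min_i|S-c_i|$. The nearest-level cells correspond under $s$ to a partition of $[0,1]$ into at most $k$ intervals. Pass to a subsequence along which their endpoints converge.

In each nondegenerate limit interval, choose a compact interior subinterval and apply Lemma A.1(a). Then let the subintervals exhaust the limit intervals. This shows that $\liminf\|F-h\|^2$ is at least the total within-cell variance of $|F_0|$ for a partition into at most $k$ cells. That total is at least $\delta_b$, a contradiction.

**Part 2.** Put $L=\varepsilon^{-1/2}$ and $c_{k+1}=\infty$. Define an odd function $\psi$ and an even function $V\ge0$ as follows. For $0\le x<c_1$, let $\psi(x)=0$ and $V(x)=c_1^2-x^2$. For $c_i\le x<c_{i+1}$, let
$$x^+=\min(c_{i+1},Lx),\qquad \psi(x)=c_i+x^+,\qquad V(x)=(x-c_i)(x^+-x).$$
Every level $z$ satisfies $z^2\ge c_1^2$ and $(z-c_i)(z-x^+)\ge0$. Hence, for all real $x$,
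$$z^2\ge x^2+V(x)+\psi(x)(z-x).$$
With $x$ fixed, put $z=h$ and average over each atom of $\mathcal G$. The resulting inequality holds for every $x$, so we may substitute $x=F$ pointwise. Since $|\psi(x)|\le(L+1)|x|$,
$$\|h\|^2\ge1+\mathbb EV(S)-(L+1)\varepsilon.$$
In particular, $\mathbb EV(S)$ is bounded along the counterexamples. It suffices to show that $\liminf\mathbb EV(S)\ge\sigma_b$.

Put $a_i=\max(c_i,c_{i+1}/L)$, so that $a_k=\infty$. On $[a_i,c_{i+1}]$, the function $V$ is the full rounding variance $(x-c_i)(c_{i+1}-x)$. A nonempty gap $(c_i,a_i)$ has $s$-length
$$\mathbb E\big[S(\min(S,a_i)-c_i)_+\big]\le L^{-1/2}+\frac{\mathbb EV(S)}{\sqrt L-1}\to0.$$
To see the inequality, note that the integrand is at most $S^2/\sqrt L$ when $S\ge c_{i+1}/\sqrt L$. When $c_i<S<c_{i+1}/\sqrt L$, we have $S^+\ge\sqrt L\,S$, so the integrand is at most $V(S)/(\sqrt L-1)$.

Along a subsequence, the $s$-images of $[0,c_1],[a_1,c_2],\dots,[a_{k-1},c_k]$ therefore converge to intervals
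$$[0,s_1],\ [s_1,s_2],\ \dots,\ [s_{k-1},s_k],\qquad s_k=1.$$
Apply Lemma A.1(c) to intervals $[0,s']$ with $s'<s_1$, and Lemma A.1(b) to compact interior subintervals of the others. After exhaustion, $\liminf\mathbb EV(S)$ is at least the StocQ variance of $F_0$ for the codebook whose nonnegative levels have coordinates $s_1,\dots,s_k$. Its top level is $\sqrt2$, so this variance is at least $\sigma_b$. ∎

### B.5 Theorems 4.1 & 4.2

**Upper bounds.** Let $\Phi_m$ be the matrix of $m$ independent RFFs divided by $\sqrt m$. Let $Z_m$ be the corresponding matrix of quantized RFFs divided by $\sqrt m$. All limits in $m$ hold almost surely.

For StocQ with independent rounding, $Z_mZ_m^T\to\mathbf K+\sigma_bI$.

For LM-RFF, $n^{-1}\|\Phi_m-Z_m\|_F^2\to\delta_b$. For $m\ge n$, write $\Phi_m=(\Phi_m\Phi_m^T)^{1/2}U$ with $UU^T=I$. Then $\mathbf K^{1/2}U$ is an exact factor of $\mathbf K$, and its distance from $\Phi_m$ tends to $0$. This proves the bound for $\mathrm{Err}_D$.

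For the trace norm, expand $Q(\sqrt2\cos\tau)=\sqrt2\sum_{j\ge1}\alpha_j\cos j\tau$. By (2), $\alpha_1=\sum_j\alpha_j^2=1-\delta_b$. Averaging over $\tau$ and then $w$ gives the covariance $\sum_j\alpha_j^2K(u,v)^{j^2}$, as in Boufounos, Rane and Mansour (2017). Each term is a positive semidefinite kernel. Hence the limit of $\alpha_1^{-2}Z_mZ_m^T-\mathbf K$ is positive semidefinite, with diagonal entries $\delta_b/(1-\delta_b)$. Its trace norm is $n\delta_b/(1-\delta_b)$.

**From matrices to functions.** Fix $0<\eta<\delta_b$ and take $\varepsilon$ from Theorem 3.1. Let $\Pi$ and $\kappa$ be as in Lemma 2.1. With $\varepsilon$ fixed, $\kappa\to0$ as $d,\gamma\to\infty$.

An equidistributed sequence converges in Wasserstein distance, and the uniform measure has no atoms. So there are partitions $\Omega_1,\dots,\Omega_n$ of the sphere into sets of measure $1/n$ with
$$\sum_i\int_{\Omega_i}\|u-u_i\|\,du\to0.$$
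For an $n\times n$ matrix $\mathbf A$, let $\overline{\mathbf A}$ be the integral operator whose kernel equals $\mathbf A_{ij}$ on $\Omega_i\times\Omega_j$. It is unitarily equivalent to $(\mathbf A/n)\oplus0$.

Since $K$ is bounded and Lipschitz, $\overline{\mathbf K}\to T$ in Hilbert–Schmidt norm. As $\Pi$ has finite rank, for large $n$ we have
$$\kappa_n:=1-\operatorname{tr}(\Pi\overline{\mathbf K})\le2\kappa.$$

View the columns of $Z\in\mathcal Z_b$ as step functions $h_j$, so that $\overline{ZZ^T}=\sum_jh_j\otimes h_j$. Put
$$A=\sum_j\|\Pi h_j\|^2,\qquad B=\sum_j\|h_j-\Pi h_j\|^2,\qquad \delta=\delta_b-\eta.$$
If $\Pi h_j\neq0$, apply Theorem 3.1(1) to $F=\Pi h_j$ and the best scalar multiple of $h_j$. This gives $\|\Pi h_j\|^2\le(1-\delta)\|h_j\|^2$. Therefore
$$B\ge\frac{\delta}{1-\delta}A. \tag{12}$$

**Distortion.** Let $\Phi\Phi^T=\mathbf K$. Apply the triangle inequality in the range of $\Pi$ and in its complement. It shows that $n^{-1/2}\|\Phi-Z\|_F$ is at least the distance between $(\sqrt A,\sqrt B)$ and $(\sqrt{1-\kappa_n},\sqrt{\kappa_n})$.

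By (12), the first point is at distance at least $\sqrt\delta$ from $(1,0)$. The second is within $\sqrt{2\kappa_n}$ of $(1,0)$. Hence
$$\sqrt{\mathrm{Err}_D(\mathbf K)}\ge\sqrt\delta-2\sqrt\kappa.$$

**Trace norm.** Test against $\pm\Pi\pm(I-\Pi)$, and use (12) and $\delta<1/2$:
$$n^{-1}\|ZZ^T-\mathbf K\|_{\rm tr}\ge|A-1+\kappa_n|+|B-\kappa_n|\ge|A-1|+B-4\kappa\ge\frac\delta{1-\delta}-4\kappa.$$
Since $\eta$ and $\kappa$ can be made arbitrarily small, Theorem 4.1 follows.

**Spectral norm.** Suppose $\|Z_nZ_n^T-\mathbf K\|_2=o(n)$. Then $\sum_jh_j\otimes h_j\to T$ in operator norm.

Let $E_{\mathcal G}$ be conditional expectation on a finite partition $\mathcal G$. It tends strongly to the identity as the mesh tends to zero, and $T$ is trace class. So we can fix $\mathcal G$, independently of $n$, with
$$\operatorname{tr}\big((E_{\mathcal G}-\Pi)^2T\big)\le2\kappa.$$
Every column satisfies
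$$\|h_j\|^2\ge(1+\sigma_b-\eta)\Big(\|\Pi h_j\|^2-\varepsilon^{-2}\|(E_{\mathcal G}-\Pi)h_j\|^2\Big).$$
Indeed, either the last factor is nonpositive, or Theorem 3.1(2) applies with $F=\Pi h_j$. Sum over $j$ and let $n\to\infty$. Both $\Pi$ and $E_{\mathcal G}-\Pi$ have finite rank, so
$$\liminf_n n^{-1}\operatorname{tr}(Z_nZ_n^T)\ge(1+\sigma_b-\eta)(1-\kappa-2\kappa/\varepsilon^2).$$
This is the converse in Theorem 4.2, after renaming $\eta$.

Finally, take near-minimizers for $\mathrm{Err}_2$. Their errors are bounded by the upper bound above, and hence are $o(n)$. Since $\|ZZ^T-\mathbf K\|_2\ge n^{-1}\operatorname{tr}(ZZ^T)-1$, we obtain $\sup\mathrm{Err}_2\ge\sigma_b$. ∎

### B.6 Corollaries 4.3 & 4.4

For Corollary 4.3 with $c\le1/2$, draw $w$ and $\tau$, and then independent signs with means $\sqrt{2c}\cos(\gamma w^Tu_i+\tau)$. Their off-diagonal covariance is $c\mathbf K_{ij}$. Independent repetition gives the codes.

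Conversely, given such codes, let $Z$ have rows $z_i^T/\sqrt{cm}$. Then
$$\|ZZ^T-\mathbf K\|_2\le1/c-1+n\xi/c.$$
Let $\xi\to0$ for each dataset. Theorem 4.2 gives $1/c-1\ge\sigma_1=1$.

For Corollary 4.4, use the notation of B.5. The operator $\overline I$ has trace $1$, and $\operatorname{tr}(\Pi\overline I)\to0$. Test the lower matrix inequality against $\Pi$ and the upper one against $I-\Pi$:
$$A\ge(1-\Delta_1)(1-2\kappa)-o(1),\qquad B\le\lambda\Delta_2+2(1+\Delta_2)\kappa.$$
Substitute these into (12). Then let $n\to\infty$, $\kappa\to0$ and $\eta\to0$, in that order. ∎
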